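\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\cs}{\mathsf{c}}
\title{Logarithmic and sharp polynomial decay for Kelvin--Voigt wave/beam systems with a torsionally elastic clamp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A beam and a string are joined at one end. One of them carries a Kelvin--Voigt damping whose coefficient is bounded above and away from zero on an interior segment and vanishes elsewhere. Hassine showed that smooth solutions decay at least like $1/t$ in the energy norm when the slope of the beam is kept at zero at the junction, for instance by a cable which does not twist. We determine when this rate survives if the cable is homogeneous and has finite torsional stiffness.

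When the beam is damped, the rate survives exactly when the travel times along the cable and the string have a rational ratio and an explicit critical case is excluded. The sharp rate is then $t^{-4/3}$. For almost every cable the sharp exponent is $4/7$. All cables obey the bound $(4d^2+o(1))/(\log t)^2$, where $d$ is the distance from the damping to the junction. This bound is optimal, with its constant, for an explicit cable, and for a residual set of travel times at every impedance.

When the string is damped, no cable gives a rate better than $t^{-2/3}$. This rate is attained for suitable lengths, and for a dense set of cables some solutions do not decay at all.
\end{abstract}

\section{Introduction and motivation}
Let an Euler--Bernoulli beam occupy $(0,l)$ and let a string occupy $(l,L)$. With dots for time derivatives and primes for space derivatives, their displacements satisfy
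\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot w+(w''+b\dot w'')''=0&\text{in }(0,l)\times(0,\infty),\\
\ddot u-(u'+a\dot u')'=0&\text{in }(l,L)\times(0,\infty),\\
w(l,t)=u(l,t),\quad w'''(l,t)+u'(l,t)=0&\text{for }t>0,\\
w(0,t)=w'(0,t)=u(L,t)=0&\text{for }t>0.
\end{array}\right.
\end{equation}
A single segment $(\alpha,\beta)$ is viscoelastic. Throughout the paper we are in one of two cases.
\begin{itemize}
\item[(B)] $0<\alpha<\beta<l$, $a=0$, $b\in L^\infty$, $b\ge c_0>0$ on $(\alpha,\beta)$ and $b=0$ elsewhere.
\item[(S)] $l<\alpha<\beta<L$, $b=0$, $a\in L^\infty$, $a\ge c_0>0$ on $(\alpha,\beta)$ and $a=0$ elsewhere.
\end{itemize}
One more condition is needed at the junction. Hassine \cite{Ha} takes the rigid sliding clamp
\begin{equation}\label{rigid}
w'(l,t)=0.
\end{equation}
All rates below refer to the square root of the energy, for data in the domain of the generator.

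With such a damping, a beam alone is exponentially stable \cite{LL}, and a string alone has the optimal rate $t^{-2}$ (see \cite{LR,AMSVZ}). For \eqref{sys}--\eqref{rigid}, the rate $1/t$ is obtained in \cite{Ha} in both cases and for all lengths, with $a$ continuous on $(\alpha,\beta)$ in case (S). Exponential stability is ruled out there. Akil, Issa and Wehbe \cite{AIW} obtain polynomial rates, again for all lengths, for a fractional version of the damping and with $w''(l,t)=0$ in place of \eqref{rigid}. In case (S) their rate becomes $t^{-2}$ in the Kelvin--Voigt limit, and they point out that it is the same under \eqref{rigid}.

Thus the decay is polynomial whether the junction is locked against rotation or free to rotate, and one might expect the same of an elastic junction. A footnote in \cite{Ha} suggests realizing \eqref{rigid} by means of a speedometer cable, which bends easily and resists twisting. We let this cable twist. A homogeneous cable is described by its torsional impedance $Z>0$ and by the travel time $\tau>0$ of torsional waves along it. In the travel time coordinate its angle $\varphi$ satisfies
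\begin{equation}\label{cable}
\left\{\begin{array}{ll}
\ddot\varphi-\varphi''=0&\text{in }(0,\tau)\times(0,\infty),\\
\varphi(0,t)=w'(l,t),\quad Z\varphi'(0,t)=w''(l,t)&\text{for }t>0,\\
\varphi(\tau,t)=0\ \text{(\emph{held} cable)}\quad\text{or}\quad\varphi'(\tau,t)=0\ \text{(\emph{free} cable)}&\text{for }t>0,
\end{array}\right.
\end{equation}
and this replaces \eqref{rigid}. The energy
\[
E(t)=\frac12\int_0^l(|\dot w|^2+|w''|^2)+\frac12\int_l^L(|\dot u|^2+|u'|^2)+\frac Z2\int_0^\tau(|\dot\varphi|^2+|\varphi'|^2)
\]
satisfies $\dot E=-\int b|\dot w''|^2-\int a|\dot u'|^2$. For a held cable, $|w'(l,t)|^2\le2\tau E(0)/Z$. So when the stiffness $Z/\tau$ is large, \eqref{rigid} holds up to a small error, uniformly in time.

We ask how far the theorems of \cite{Ha} can be extended to such cables. In case (B) we find all the cables for which the rate $1/t$ remains true. They form a null set, and there are arbitrarily stiff cables for which the decay is only logarithmic. In case (S) the rate $1/t$ fails for every cable.

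The reason for logarithmic decay can be seen by hand. Take a free cable with $Z=1$ and $\tau=L-l$. If $\lambda=k^2$ and $\cot\lambda\tau=k$, then
\begin{equation}\label{example}
w=\e^{-k(l-x)},\qquad u=\frac{\sin\lambda(L-x)}{\sin\lambda\tau},\qquad\varphi=k\,\frac{\cos\lambda(\tau-x)}{\cos\lambda\tau},
\end{equation}
multiplied by $\e^{i\lambda t}$, solve the undamped equations and all four junction conditions. The force of the string and the torque of the cable each send a travelling wave into the beam, and these two waves cancel. Only an exponentially small tail reaches the damping.

For other results on string/beam systems see \cite{AJM,AMRV,AS,LHX}. Arithmetic conditions are familiar for networks of strings \cite{DZ} and for other coupled systems \cite{Zh}. Optimal logarithmic decay under Kelvin--Voigt damping is known in higher dimension, where it comes from rays that miss the damping \cite{Bu}. The cancellation in \eqref{example} is an instance of the interference of two resonances described by Friedrich and Wintgen \cite{FW}, and tuned attachments have been used to confine individual modes of beams \cite{RP}. To our knowledge, the effect of this cancellation on decay rates for wave/beam systems has not been studied. We estimate the resolvent from above and below in terms of one number measuring the failure of the cancellation, and then analyse this number arithmetically.

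Section \ref{s2} states the results and Section \ref{s3} collects estimates on the individual segments. Upper bounds are proved in Sections \ref{s4} and \ref{s5}, and lower bounds in Section \ref{s6}. Section \ref{s7} contains the arithmetic.

\section{Preliminaries and main results}\label{s2}
Let $H=L^2(0,l)\times L^2(l,L)\times L^2(0,\tau)$, with weight $Z$ on the last factor. Let $V$ consist of the triples $(w,u,\varphi)\in H^2(0,l)\times H^1(l,L)\times H^1(0,\tau)$ with
\[
w(0)=w'(0)=u(L)=0,\qquad w(l)=u(l),\qquad w'(l)=\varphi(0),
\]
and with $\varphi(\tau)=0$ if the cable is held. Its norm is $\|(w'',u',\varphi')\|_H$. For $U=(w,u,\varphi;v,p,\chi)$ in $V\times H$ put
\[
M=w''+bv'',\qquad T=u'+ap',\qquad\A U=(v,p,\chi;-M'',T',\varphi'').
\]
The domain $\mathcal D(\A)$ is defined by
\[
(v,p,\chi)\in V,\quad M\in H^2,\quad T\in H^1,\quad\varphi\in H^2,\quad M'(l)+T(l)=0,\quad M(l)=Z\varphi'(0),
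\]
together with $\varphi'(\tau)=0$ if the cable is free. Then \eqref{sys}, \eqref{cable} reads $\dot U=\A U$, and
\begin{equation}\label{diss}
-\re\langle\A U,U\rangle=D:=\int_0^lb|v''|^2+\int_l^La|p'|^2.
\end{equation}

\begin{pro}\label{wp}
The operator $\A$ is invertible and generates a contraction semigroup. Every point of its spectrum on $i\R$ is an eigenvalue. In case (B) there is no such point.
\end{pro}
\begin{proof}
Let $\mathfrak d$ be the bounded nonnegative form on $V$ given by \eqref{diss}. The equation $(z-\A)(\mathbf w;\mathbf v)=(\mathbf f;\mathbf g)$ means that $\mathbf v=z\mathbf w-\mathbf f$ and
\[
\langle\mathbf w,\cdot\rangle_V+z\mathfrak d(\mathbf w,\cdot)+z^2\langle\mathbf w,\cdot\rangle_H=\langle\mathbf g+z\mathbf f,\cdot\rangle_H+\mathfrak d(\mathbf f,\cdot)\quad\text{on }V.
\]
The left side is coercive for $z\ge0$, so the Lax--Milgram and Lumer--Phillips theorems apply. For $z\in i\R$ it is a compact perturbation of a coercive form, so the Fredholm alternative applies.

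In case (B), an eigenvector for $z\in i\R\setminus\{0\}$ has $D=0$. On $(\alpha,\beta)$ this gives $M=0$, and then $v=w=0$. Uniqueness for the Cauchy problem gives $w=0$ on $(0,l)$, and then $u=\varphi=0$.
\end{proof}

We study
\[
m(t)=\|\e^{t\A}\A^{-1}\|,\qquad R(\lambda)=\|(i\lambda-\A)^{-1}\|=R(-\lambda),
\]
with $R=\infty$ at eigenvalues. Thus $m(t)$ is the best constant in $\sqrt{2E(t)}\le m(t)\|\A U(0)\|$. We write $f\asymp g$ if $cg\le f\le Cg$ for large values of the argument. All constants may depend on the damping, the lengths and the cable. Unless an end condition for the cable is specified, statements hold for both.

\begin{thm}\label{T1}
Assume (B) and put $d=l-\beta$.
\begin{itemize}
\item[(i)] For every cable, $\limsup_{t\to\infty}(\log t)^2m(t)\le4d^2$.
\item[(ii)] For the free cable with $Z=1$ and $\tau=L-l$, $\lim_{t\to\infty}(\log t)^2m(t)=4d^2$.
\item[(iii)] For every $Z>0$, equality holds in (i) for all $\tau$ in a dense $G_\delta$ subset of $(0,\infty)$.
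\end{itemize}
\end{thm}

Put $\tau_0=L-l$ and $\theta=\tau/\tau_0$. We call the cable \emph{critical} if $\theta$ is rational, $Z\theta=1$ and, in the case of a held cable, the reduced denominator of $\theta$ is even. The only critical cable with $\theta=1$ is the one in Theorem \ref{T1}(ii).

\begin{thm}\label{T2}
Assume (B). Then $m(t)=O(1/t)$ if and only if $\theta$ is rational and the cable is not critical. More precisely:
\begin{itemize}
\item[(i)] If $\theta$ is rational and the cable is not critical, then $m(t)\asymp t^{-4/3}$.
\item[(ii)] If the cable is critical and $\theta\ne1$, then $m(t)\asymp t^{-4/11}$.
\item[(iii)] If $\theta$ is irrational, then $\limsup_{t\to\infty}t^{4/5}m(t)>0$.
\item[(iv)] For almost every pair $(Z,\tau)$, $m(t)=t^{-4/7+o(1)}$.
\item[(v)] Each number in $(0,4/7)$ equals $\sup\{r:m(t)=O(t^{-r})\}$ for a dense set of pairs $(Z,\tau)$.
\end{itemize}
\end{thm}
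We do not know whether an irrational $\theta$ can give an exponent in $(4/7,4/5]$.

\begin{thm}\label{T3}
Assume (S).
\begin{itemize}
\item[(i)] For every cable there is $c>0$ such that $m(t)\ge ct^{-2/3}$ for $t\ge1$.
\item[(ii)] If the cable is held, $\tau=l^2/\pi$ and $\alpha-l=2\tau$, then $m(t)\asymp t^{-2/3}$ for every $Z>0$.
\item[(iii)] For every $Z>0$ there is a dense set of $\tau>0$ for which the system has a nonzero time-periodic solution.
\end{itemize}
\end{thm}

We pass from $R$ to $m$ by the next lemma. Part (a) is the theorem of Borichev and Tomilov \cite[Theorem 2.4]{BT}. Parts (b) and (c) are variants of bounds in \cite{BD}, written so as to keep the constant. The time cutoff used for (c) is a standard device, see \cite{BZ}.

\begin{lem}\label{time}
(a) If $R$ is finite on $\R$ and $R(\lambda)=O(\lambda^r)$ as $\lambda\to\infty$, with $r>0$, then $m(t)=O(t^{-1/r})$.

(b) If $\mu>0$, $0<\varepsilon<1$ and $1\le t\le\varepsilon R(\mu)$, then $m(t)\ge(1-\varepsilon)/(\mu+1)$. In particular, if $\mu_j\to\infty$ and $R(\mu_j)\ge c\mu_j^r$, then $\limsup t^{1/r}m(t)>0$. If moreover $\mu_{j+1}/\mu_j$ is bounded, then $m(t)\ge c't^{-1/r}$ for $t\ge1$.

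(c) If $R$ is finite on $\R$, then for all $t,\Lambda>0$,
\[
m(t)\le\frac1\Lambda+\frac{\pi\|\A^{-1}\|}t\Big(\frac1\Lambda+\max_{|\lambda|\le\Lambda}R(\lambda)\Big).
\]
\end{lem}
\begin{proof}
(b) For $\delta>1/R(\mu)$ choose a unit vector $U$ with $\|(i\mu-\A)U\|\le\delta$. Duhamel's formula gives $\|\e^{t\A}U\|\ge1-t\delta$, while $\|\A U\|\le\mu+\delta$. Let $\delta\downarrow1/R(\mu)$.

(c) Let $\|U_0\|=1$ and $U(s)=\e^{s\A}\A^{-1}U_0$. Put $z(s)=\sqrt{2/t}\,\sin(\pi s/t)U(s)$ on $[0,t]$ and $z=0$ elsewhere, and let $g=\dot z-\A z$. By contractivity,
\[
\|z\|_{L^2}\ge\|U(t)\|,\qquad\|g\|_{L^2}\le\pi\|\A^{-1}\|/t,\qquad\|\dot z\|_{L^2}\le1+\|g\|_{L^2}.
\]
Use $\hat z=(i\lambda-\A)^{-1}\hat g$ for $|\lambda|\le\Lambda$, use $\hat z=\widehat{\dot z}/(i\lambda)$ otherwise, and apply Plancherel's theorem.
\end{proof}

\section{Estimates on each segment}\label{s3}
From now on $\lambda>0$ is large unless otherwise stated, and $k=\sqrt\lambda$. Let $U\in\mathcal D(\A)$ and $(i\lambda-\A)U=F=(f_1,f_2,f_3;g_1,g_2,g_3)$, that is,
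\begin{equation}\label{res}
\begin{aligned}
i\lambda w-v&=f_1,&i\lambda u-p&=f_2,&i\lambda\varphi-\chi&=f_3,\\
i\lambda v+M''&=g_1,\qquad&i\lambda p-T'&=g_2,\qquad&i\lambda\chi-\varphi''&=g_3.
\end{aligned}
\end{equation}
By \eqref{diss}, $D\le\|F\|\|U\|$. We put $X=D^{1/2}+\|F\|/k$ and
\[
Y=(Y_0,Y_1,Y_2,Y_3)=(-iv,\,-iv'/k,\,M,\,M'/k),\qquad y=Y(l).
\]
We also put $W=(W_0,W_1)=(-ip,T)$ on the string and $W=(-i\chi,\varphi')$ on the cable. These functions are continuous. The junction conditions give
\begin{equation}\label{junc}
W(l)=(y_0,-ky_3)\ \text{ on the string},\qquad W(0)=(ky_1,y_2/Z)\ \text{ on the cable}.
\end{equation}
The next two lemmas use only the differential equations on the interval concerned. We will also apply them, with $F=0$, to solutions defined on a part of the structure.

\begin{lem}\label{patch}
In case (B), $\|v\|_{L^2(\alpha,\beta)}+\|w''\|_{L^2(\alpha,\beta)}\le CX$, and at $\alpha$ and $\beta$
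\[
|Y_0|+|Y_1|\le Ck^{-3/4}X,\qquad|Y_2|\le Ck^{1/4}X,\qquad|Y_3|\le Ck^{-1/4}X.
\]
In case (S), $\|p\|_{L^2(\alpha,\beta)}+\|u'\|_{L^2(\alpha,\beta)}\le CX$, and at $\alpha$ and $\beta$
\[
|W_0|\le Ck^{-1/2}X,\qquad|W_1|\le Ck^{1/2}X.
\]
\end{lem}
\begin{proof}
Let $j\in\{1,2\}$. If $i\tilde v\pm\tilde M^{(j)}=\tilde g$ on $(0,1)$, then
\begin{equation}\label{unit}
\|\tilde v\|_{H^j}+\|\tilde M\|_{H^j}\le C\big(\|\tilde v^{(j)}\|_{L^2}+\|\tilde M\|_{L^2}+\|\tilde g\|_{L^2}\big).
\end{equation}
Indeed, there is a polynomial $Q$ of degree less than $j$ with $\|\tilde v-Q\|_{L^2}\le\|\tilde v^{(j)}\|_{L^2}$. Testing the equation against $x^2(1-x)^2\overline Q$ and integrating by parts bounds $\|Q\|_{L^2}$ by the right side of \eqref{unit}. This bounds $\tilde v$, and the equation then bounds $\tilde M^{(j)}$.

In case (B) we have $w''=(v''+f_1'')/(i\lambda)$, so $v''$, $w''$, $M$ and $g_1/k$ are $O(X)$ in $L^2(\alpha,\beta)$. On a subinterval $[x_1,x_1+\delta]$ of $[\alpha,\beta]$ with $\delta=k^{-1/2}$, apply \eqref{unit} with $j=2$ to
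\[
(\tilde v,\tilde M,\tilde g)(x)=(kv,M,g_1/k)(x_1+\delta x).
\]
By the Sobolev embedding, $k|v|+k\delta|v'|+|M|+\delta|M'|\le C\delta^{-1/2}X$, which gives the pointwise bounds. Summing the squares of \eqref{unit} over a cover with bounded overlap gives $k\|v\|_{L^2(\alpha,\beta)}\le CX$. In case (S) do the same with $j=1$, $\delta=1/k$ and $(kp,T,g_2/k)$.
\end{proof}

Let $x_0=\beta$ in case (B) and $x_0=0$ in case (S). Put $d=l-x_0$, $\sn=\sin kd$ and $\cs=\cos kd$. For $\omega^4=1$ let $A_\omega=\frac14\sum_{j=0}^3\omega^{-j}Y_j$, so that $Y_j=\sum_\omega\omega^jA_\omega$. Finally put
\[
\xi=A_1(l),\qquad\zeta=A_{-1}(x_0),\qquad\Er=|Y_0(x_0)|+|Y_1(x_0)|+\e^{-kd}(|\xi|+|\zeta|)+\|F\|/k.
\]

\begin{lem}\label{beam}
If $b=0$ on $(x_1,x_2)$, then
\begin{align}
\max_{[x_1,x_2]}|Y|&\le C\big(|Y(x_2)|+|Y_0(x_1)|+\|F\|/k\big),\label{back}\\
|Y(x_2)|&\le C\e^{k(x_2-x_1)}\big(|Y(x_1)|+\|F\|/k\big).\label{forw}
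\end{align}
Moreover,
\begin{align}
Y(x_0)&=\zeta\,(0,0,2,-2)+O(\Er),\label{left}\\
y&=\xi\,(1,1,1,1)+\zeta\,(\sn-\cs,\ \sn+\cs,\ \cs-\sn,\ -\sn-\cs)+O(\Er).\label{right}
\end{align}
\end{lem}
\begin{proof}
Where $b=0$ we have $Y'=k(Y_1,Y_2,Y_3,Y_0)+k^{-1}(0,if_1'',0,g_1)$. Hence $A_\omega'-\omega kA_\omega$ is $O(\|F\|/k)$ in $L^1$, which gives \eqref{forw}. For \eqref{back}, integrate the equations for $A_1,A_i,A_{-i}$ backwards from $x_2$. Then recover $A_{-1}(x_1)$ from $Y_0(x_1)=\sum A_\omega(x_1)$ and integrate forwards.

On $(x_0,l)$ the same equations show that $A_1(x_0)$ and $A_{-1}(l)$ are $O(\Er)$. Put $S_0=A_i+A_{-i}$ and $S_1=i(A_i-A_{-i})$, so that
\[
Y=A_1(1,1,1,1)+A_{-1}(1,-1,1,-1)+(S_0,S_1,-S_0,-S_1).
\]
Since $Y_0(x_0)$ and $Y_1(x_0)$ are $O(\Er)$, we get $(S_0,S_1)(x_0)=\zeta(-1,1)+O(\Er)$. Therefore $(S_0,S_1)(l)=\zeta(\sn-\cs,\sn+\cs)+O(\Er)$. This proves \eqref{left} and \eqref{right}.
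\end{proof}

Put $\gamma=\frac12$ for a held cable and $\gamma=0$ for a free one. Let $\psi=\lambda\tau-\pi\gamma$ and
\[
r_1=y_0\cos\lambda\tau_0-ky_3\sin\lambda\tau_0,\qquad r_2=y_2\cos\psi-Zky_1\sin\psi.
\]
The values of $r_1,r_2$ at $y=(1,1,1,1)$, which is the purely evanescent wave, are
\[
\Delta_1=\cos\lambda\tau_0-k\sin\lambda\tau_0,\qquad\Delta_2=\cos\psi-Zk\sin\psi.
\]

\begin{lem}\label{wave}
(a) We have $|r_2|\le C\|F\|$, and in case (B) also $|r_1|\le C\|F\|$.

(b) If $K\ge k^{1/2}$ and $k|y|\le C(KX+K^2\|F\|)$ for all $U\in\mathcal D(\A)$, then $R(\lambda)\le C'K^2$.
\end{lem}
\begin{proof}
On the cable,
\begin{equation}\label{rot}
W_0'=\lambda W_1+if_3',\qquad W_1'=-\lambda W_0-g_3.
\end{equation}
With $\vartheta(x)=\lambda(\tau-x)-\pi\gamma$, this and \eqref{junc} give
\begin{equation}\label{green}
\frac{r_2}Z+(W_0\sin\vartheta-W_1\cos\vartheta)(\tau)=\int_0^\tau(if_3'\sin\vartheta+g_3\cos\vartheta).
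\end{equation}
The term at $\tau$ vanishes by the end condition. An undamped string is treated like a held cable, and this proves (a).

By \eqref{rot}, $|W|$ varies by at most $C\|F\|$ along the cable, and likewise along each undamped segment of the string. Together with \eqref{junc}, \eqref{back} and Lemma \ref{patch}, this gives
\[
\|U\|\le C\big(k|y|+k^{1/2}X+\|F\|\big).
\]
Under the hypothesis of (b) we get $\|U\|\le CK\sqrt{\|F\|\|U\|}+CK^2\|F\|$, and (b) follows.
\end{proof}

\section{Damping carried by the beam}\label{s4}
Assume (B), and introduce the phases
\[
\Phi_1(\lambda)=\lambda\tau_0-\arctan\frac1k,\qquad\Phi_2(\lambda)=\psi-\arctan\frac1{Zk}.
\]
Then $\Phi_1'\to\tau_0$ and $\Phi_2'\to\tau$ as $\lambda\to\infty$, and
\begin{equation}\label{phase}
\Delta_1=-\sqrt{1+k^2}\,\sin\Phi_1,\qquad\Delta_2=-\sqrt{1+Z^2k^2}\,\sin\Phi_2.
\end{equation}
Since $\Phi_1$ is increasing, we can define $\lambda_n=k_n^2$ and $\varrho_n$, for $n\ge1$, by
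\begin{equation}\label{rho}
\Phi_1(\lambda_n)=n\pi,\qquad\varrho_n=k_n|\sin\Phi_2(\lambda_n)|.
\end{equation}
At the frequency $\lambda_n\sim n\pi/\tau_0$ the string matches the evanescent wave exactly. The number $\varrho_n$ measures the mismatch of the cable.

\begin{pro}\label{upper}
For every cable, $R(\lambda)\le C\lambda^{5/4}\e^{2d\sqrt\lambda}$. If $\nu\ge0$ and $\varrho_n\ge cn^{-\nu}$ for all large $n$, then $R(\lambda)\le C\lambda^{3/4+2\nu}$.
\end{pro}
\begin{proof}
Lemma \ref{patch} and \eqref{forw} give $k|y|\le Ck^{5/4}\e^{kd}X$. The first bound follows from Lemma \ref{wave}(b).

For the second, put $\varrho=\min(1,|\Delta_1|+|\Delta_2|)$ and choose $n$ with $|\Phi_1(\lambda)-n\pi|\le\pi/2$. Then $|\lambda-\lambda_n|\le C|\sin\Phi_1(\lambda)|$, so
\[
|\sin\Phi_2(\lambda_n)|\le|\sin\Phi_2(\lambda)|+C|\sin\Phi_1(\lambda)|.
\]
By \eqref{phase} and the hypothesis, $\varrho\ge c\lambda^{-\nu}$.

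Let $P=k^{-1/4}X+\|F\|+\e^{-kd}|y|$. The last component of \eqref{left} gives $|\zeta|\le C(|Y_3(\beta)|+\Er)$. Using Lemma \ref{patch} and $|\xi|\le|y|$, and absorbing $\e^{-kd}|\zeta|$, we obtain $|\zeta|+\Er\le CP$. Thus
\[
y=\xi(1,1,1,1)+O(P).
\]
Now $k|\sin\lambda\tau_0|\le1+|\Delta_1|$ and $Zk|\sin\psi|\le1+|\Delta_2|$. So Lemma \ref{wave}(a) gives $|\xi\Delta_j|\le CP(1+|\Delta_j|)$ for $j=1,2$, whence $\varrho|y|\le CP$. Since $\e^{-kd}=o(\varrho)$, the last term of $P$ can be absorbed:
\[
k|y|\le C\varrho^{-1}\big(k^{3/4}X+k\|F\|\big).
\]
Apply Lemma \ref{wave}(b) with $K=k^{3/4}/\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Apply Lemma \ref{time}(c) with $2d\sqrt\Lambda=(1-\varepsilon)\log t$. By Propositions \ref{wp} and \ref{upper}, $m(t)\le\Lambda^{-1}+O(t^{-\varepsilon/2})$. Let $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Damping carried by the string}\label{s5}
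Assume (S), so that $d=l$ and $Y_0(0)=Y_1(0)=0$. The two vectors in \eqref{right} are orthogonal and have length $2$. Hence $|\xi|+|\zeta|\le C(|y|+\|F\|/k)$ and $\Er\le C(\e^{-kl}|y|+\|F\|/k)$. Formula \eqref{right} also gives
\begin{equation}\label{rel}
y_0-y_3=2\sn\zeta+O(\Er),\quad y_1-y_2=2\sn\zeta+O(\Er),\quad y_1+y_2-y_0-y_3=4\cs\zeta+O(\Er).
\end{equation}

We record one exact fact, valid for all $k>0$. The problem
\begin{equation}\label{hidden}
w''''=k^4w,\qquad w(0)=w'(0)=w(l)=w'''(l)=0
\end{equation}
has a nonzero solution if and only if $\sin kl=0$. Indeed, in the basis $\cosh kx-\cos kx$, $\sinh kx-\sin kx$, the two conditions at $l$ have determinant $2k^3\sinh kl\,\sin kl$.

\begin{pro}\label{tuned}
Under the hypotheses of Theorem \ref{T3}(ii), $R$ is finite on $\R$ and $R(\lambda)=O(\lambda^{3/2})$.
\end{pro}
\begin{proof}
Here $\lambda\tau=\pi(kl/\pi)^2$. Suppose that $i\lambda$ is an eigenvalue for some $\lambda>0$. Then $D=0$ forces $u=0$, so $w$ is a nonzero solution of \eqref{hidden}. Hence $\lambda\tau\in\pi\Z$. Since $\varphi$ is a multiple of $\sin\lambda(\tau-x)$, we get $w'(l)=\varphi(0)=0$. So $w$ is a nonzero multiple of $\cosh k(l-x)-\cos k(l-x)$, which contradicts $w(0)=0$.

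Now let $\lambda$ be large, and put
\[
\Omega=1+k|\sin\psi|,\qquad P=\Omega k^{-1/2}X+\|F\|+\e^{-kl}|y|.
\]
On the string, $W(l)$ is obtained from $W(\alpha)$ by a rotation through the angle $2\lambda\tau$, up to $O(\|F\|)$. Since $|\sin2\lambda\tau|\le2|\sin\psi|$, Lemma \ref{patch} and \eqref{junc} give $|y_0|+|y_3|\le CP$. By \eqref{rel}, $y_2=y_1+O(P)$ and $\sn y_1=O(P)$. Lemma \ref{wave}(a) then gives $\Delta_2y_1=O(P)$. Thus
\begin{equation}\label{y1}
(|\sn|+|\Delta_2|)\,|y_1|\le CP.
\end{equation}

We claim that $|\sn|+|\Delta_2|\ge c\Omega/k$. This is clear if $|\Delta_2|\ge1$. Otherwise $|\cos\lambda\tau|=|\sin\psi|\le2/(Zk)$. Then $\Omega\le C$, and $(kl/\pi)^2$ is at distance at least $1/4$ from $\Z$. Hence $\dist(kl/\pi,\Z)\ge c/k$, which proves the claim.

From \eqref{y1} we now get $|y|\le CkP/\Omega$. After absorbing the exponentially small term, $k|y|\le C(k^{3/2}X+k^2\|F\|)$. Apply Lemma \ref{wave}(b) with $K=k^{3/2}$.
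\end{proof}

\section{Lack of faster decay}\label{s6}
Let $\mathcal S_\lambda$ be the space of solutions of
\[
((1+i\lambda b)w'')''=\lambda^2w\quad\text{in }(0,l),\qquad w(0)=w'(0)=0.
\]
It is parametrized by $(w''(0),w'''(0))\in\mathbb C^2$, continuously in $\lambda$. For $w\in\mathcal S_\lambda$ we put $v=i\lambda w$ and keep the notation of Section \ref{s3}, with $F=0$. Multiplying the equation by $\bar v$, integrating over $(0,x)$ and taking real parts gives
\begin{equation}\label{flux}
\int_0^lb|v''|^2=k\im\big(Y_2\overline{Y_1}+Y_0\overline{Y_3}\big)(x),\qquad x_0\le x\le l.
\end{equation}

Such a $w$ can be extended to the cable at the price of a forcing of size $|r_2|$. Solve
\[
-\lambda^2\varphi-\varphi''=g_3:=c_*\cos\vartheta,\qquad\varphi(0)=w'(l),\quad Z\varphi'(0)=w''(l),
\]
where $c_*\int_0^\tau\cos^2\vartheta=r_2/Z$, and put $\chi=i\lambda\varphi$. Identity \eqref{green} shows that the end condition at $\tau$ holds. Moreover $\|g_3\|_{L^2}\le C|r_2|$, and $k|y_1|\le C(\|W\|_{L^2}+|r_2|)$ by \eqref{rot}.

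In case (B) we extend $w$ to the string in the same way. This produces $U\in\mathcal D(\A)$ with $\|(i\lambda-\A)U\|\le C(|r_1|+|r_2|)$, and so
\begin{equation}\label{quasi}
k(|y_1|+|y_3|)\le C(1+R(\lambda))(|r_1|+|r_2|)\qquad\text{for all }w\in\mathcal S_\lambda.
\end{equation}

\subsection{The case of a damped string}
\begin{pro}\label{lowS}
In case (S) there are $\mu_j=(j\pi/l)^2+O(1)$ with $R(\mu_j)\ge c\mu_j^{3/2}$ for large $j$.
\end{pro}
\begin{proof}
Let $0\le\lambda-(j\pi/l)^2\le2\pi/\tau$, so that $\sn=O(1/k)$. Consider pairs $(w,u)$ with $w\in\mathcal S_\lambda$ and
\[
((1+i\lambda a)u')'=-\lambda^2u,\qquad u(L)=0.
\]
They form a space of dimension three. Suppose that such a pair satisfies
\begin{equation}\label{two}
w(l)=u(l),\qquad w'''(l)+u'(l)=0.
\end{equation}
Testing the string equation against $\bar p$, where $p=i\lambda u$, and using \eqref{flux}, we find
\begin{equation}\label{fluxS}
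D=k\im(y_3\overline{y_0})=k\im(y_2\overline{y_1}).
\end{equation}
By Lemma \ref{patch},
\[
k^2|y_3|^2\le|W(\alpha)|^2\le CkD\le Ck^2|y_3|\,|y_0-y_3|.
\]
So $|y_3|\le C|y_0-y_3|$, and \eqref{rel} gives
\begin{equation}\label{small}
|y_0|+|y_3|+|y_1-y_2|\le C|y|/k.
\end{equation}
In particular, $y_1=0$ implies $y=0$ and $(w,u)=0$. The three linear conditions \eqref{two} and $y_1=1$ therefore determine a unique pair, which depends continuously on $\lambda$.

For this pair, \eqref{small} and \eqref{fluxS} give $y_2=1+O(1/k)$ and $\im y_2=O(k^{-2})$. The function $\re r_2=\re y_2\cos\psi-Zk\sin\psi$ takes both signs on our interval, so it vanishes at some $\mu_j$. There $|r_2|\le Ck^{-2}$. Extending the pair to the cable as above, we obtain $U\in\mathcal D(\A)$ with $\|U\|\ge ck$ and $\|(i\mu_j-\A)U\|\le Ck^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Parts (i) and (ii) follow from Propositions \ref{lowS} and \ref{tuned} and Lemma \ref{time}. For (iii), take $k=j\pi/l$, a real nonzero solution $w$ of \eqref{hidden}, and $u=0$. The numbers $y_1,y_2$ are real and independent of $\tau$. Hence $r_2=0$ for all $\tau$ in an arithmetic progression of step $\pi/\lambda$. For such $\tau>0$, the extension to the cable is an eigenvector with eigenvalue $i\lambda$. The union of these progressions over $j$ is dense.
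\end{proof}

\subsection{The case of a damped beam}
Assume (B). We first show that the viscoelastic segment acts almost as a clamp.

\begin{lem}\label{coord}
For large $\lambda$, the map $w\mapsto(\xi,\zeta)$ is an isomorphism of $\mathcal S_\lambda$ onto $\mathbb C^2$. We have $y=\xi y^{(1)}+\zeta y^{(2)}$, where $y^{(1)},y^{(2)}$ are continuous in $\lambda$ and
\[
y^{(1)}=(1,1,1,1)+O(\e^{-kd}),\qquad y^{(2)}=(\sn-\cs,\ \sn+\cs,\ \cs-\sn,\ -\sn-\cs)+O(k^{-1/2}).
\]
Moreover $D\le Ck^{1/2}(|\zeta|+\e^{-kd}|\xi|)^2$.
\end{lem}
\begin{proof}
Lemma \ref{patch} and \eqref{flux} at $\beta$ give $D\le Ck^{1/4}D^{1/2}|Y(\beta)|$. Hence
\[
D\le Ck^{1/2}|Y(\beta)|^2,\qquad|Y_0(\beta)|+|Y_1(\beta)|\le Ck^{-1/2}|Y(\beta)|.
\]
By \eqref{left}, $|Y(\beta)|\le C(|\zeta|+\Er)$. Inserting this in the definition of $\Er$ and absorbing, we get
\[
\Er\le C(k^{-1/2}|\zeta|+\e^{-kd}|\xi|),\qquad|Y(\beta)|\le C(|\zeta|+\e^{-kd}|\xi|).
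\]
So $\xi=\zeta=0$ implies $Y(\beta)=0$ and $w=0$. The expansions follow from \eqref{right}.
\end{proof}

\begin{pro}\label{lowall}
For every cable there are $\mu_j=((2j+\frac12)\pi/d)^2+O(1)$ with $R(\mu_j)\ge c\mu_j^{3/4}$ for large $j$.
\end{pro}
\begin{proof}
Let $0\le\lambda-((2j+\frac12)\pi/d)^2\le3\pi/(\tau_0+\tau)$. Then $\sn=1+O(1/k)$ and $\cs=O(1/k)$. By Lemma \ref{coord}, we can prescribe any unit vector $(y_1,y_3)$, and then $y_0=y_1+O(k^{-1/2})$ and $y_2=y_3+O(k^{-1/2})$. Hence
\[
\begin{pmatrix}r_1\\r_2\end{pmatrix}=\begin{pmatrix}\cos\lambda\tau_0&-k\sin\lambda\tau_0\\-Zk\sin\psi&\cos\psi\end{pmatrix}\begin{pmatrix}y_1\\y_3\end{pmatrix}+O(k^{-1/2}).
\]
The determinant is the real part of $(\cos\lambda\tau_0+ik\sin\lambda\tau_0)(\cos\psi+iZk\sin\psi)$. A continuous argument of this product differs from $\lambda\tau_0+\psi$ by less than $\pi$, so it increases by more than $\pi$ over our interval. The determinant therefore vanishes at some $\mu_j$. Take $(y_1,y_3)$ in the kernel and apply \eqref{quasi}.
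\end{proof}

Put $\kappa=d\sqrt{\pi/\tau_0}$, so that $k_nd=\kappa\sqrt n+o(1)$. Call $n$ \emph{good} if $|\sin\kappa\sqrt n|\ge1/4$. This notion does not depend on the cable. The next proposition is the converse of Proposition \ref{upper} at good indices.

\begin{pro}\label{lowB}
Let $n\to\infty$ along a sequence of good integers on which $\varrho_n\to0$. Then there are $\mu_n=\lambda_n+o(1)$ such that, for large $n$,
\[
R(\mu_n)\ge\frac{c\,\lambda_n^{3/4}}{(\varrho_n+\e^{-k_nd})^2}.
\]
\end{pro}
\begin{proof}
We solve the cable condition exactly and choose the frequency to cancel the real part of the string condition. The imaginary part is then controlled by the dissipation.

Put $\eta=\varrho_n+\e^{-k_nd}$ and $\lambda=\lambda_n+z\eta/k_n$ with $|z|\le K$, where the constant $K$ is chosen below. The $o(\cdot)$ terms are uniform in $z$ for fixed $K$. We have $|\sn|\ge1/5$ and $\e^{-kd}\le2\eta$ for large $n$. Modulo $\pi$,
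\[
\Phi_1(\lambda)=(\tau_0z+o(1))\eta/k_n,\qquad\Phi_2(\lambda)=(z_n+\tau z+o(1))\eta/k_n,
\]
where $|z_n|\le\pi/2$ by \eqref{rho}. By \eqref{phase}, the real numbers $\Gamma_1=k\tan\lambda\tau_0$ and $\Gamma_2=Zk\tan\psi$ satisfy
\begin{equation}\label{Gam}
\Gamma_1=1+\tau_0z\eta+o(\eta),\qquad\Gamma_2=1+Z(z_n+\tau z)\eta+o(\eta).
\end{equation}
Note that $r_1=(y_0-\Gamma_1y_3)\cos\lambda\tau_0$ and $r_2=(y_2-\Gamma_2y_1)\cos\psi$.

Take $\xi=1$. By Lemma \ref{coord}, the equation $y_2=\Gamma_2y_1$ has the form
\[
(2\sn+o(1))\zeta=1-\Gamma_2+O(\e^{-kd}).
\]
It has a unique solution $\zeta=O(\eta)$, continuous in $z$. For this solution $r_2=0$, $y=(1,1,1,1)+o(1)$ and
\[
y_0-y_3=(2\sn+o(1))\zeta+O(\e^{-kd})=1-\Gamma_2+O(\e^{-kd})+o(\eta).
\]
With \eqref{Gam} this gives
\[
\frac{y_0}{y_3}-\Gamma_1=-(\tau_0+Z\tau)z\eta-Zz_n\eta+O(\e^{-kd})+o(\eta).
\]
For large $n$, the constants in the terms $O(\e^{-kd})$ do not depend on $K$. So we can fix $K$ such that, for all large $n$, the real part has opposite signs at $z=\pm K$. Let $\mu_n$ be a frequency at which it vanishes.

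At $\mu_n$ the number $y_2\overline{y_1}=\Gamma_2|y_1|^2$ is real, so \eqref{flux} reads $D=k|y_3|^2\im(y_0/y_3)$. By Lemma \ref{coord},
\[
|r_1|\le|y_3|\,\Big|\im\frac{y_0}{y_3}\Big|=\frac D{k|y_3|}\le Ck^{-1/2}\eta^2.
\]
Now \eqref{quasi} gives $1+R(\mu_n)\ge ck^{3/2}\eta^{-2}$.
\end{proof}

\section{Arithmetic of the cable}\label{s7}
We remain in case (B). By \eqref{rho}, $\lambda_n=n\pi/\tau_0+O(n^{-1/2})$ and $\varrho_n=k_n|\sin\Theta_n|$, where
\begin{equation}\label{Theta}
\begin{gathered}
\Theta_n=\Phi_2(\lambda_n)=\pi(n\theta-\gamma)+h_n,\\
h_n=\theta\arctan\frac1{k_n}-\arctan\frac1{Zk_n}=\frac{\theta-Z^{-1}}{k_n}-\frac{\theta-Z^{-3}}{3k_n^3}+O(k_n^{-5}).
\end{gathered}
\end{equation}
The increments of $\kappa\sqrt n$ are of order $n^{-1/2}$. Hence, for large $N$,
\begin{equation}\label{blocks}
[N,N+C\sqrt N]\ \text{ contains at least }c\sqrt N\text{ consecutive good integers.}
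\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(ii) and (iii)]
Suppose that $\varrho_n\le\e^{-k_nd}$ along a sequence of good integers. Proposition \ref{lowB} gives $R(\mu_n)\ge c\lambda_n^{3/4}\e^{2dk_n}$. By Lemma \ref{time}(b),
\begin{equation}\label{loglow}
m(t)\ge(1-o(1))k_n^{-2}\qquad\text{for }1\le t\le\e^{2dk_n}.
\end{equation}
Taking $t=\e^{2dk_n}$ gives equality in (i).

For the cable in (ii), $\varrho_n=0$ for all $n$. By \eqref{blocks}, for each large $t$ there is a good $n$ with $0\le k_n-(\log t)/(2d)\le C$. Thus \eqref{loglow} proves (ii).

For (iii), fix $Z$ and recall that $\lambda_n$ does not depend on $\tau$. The continuous function $\tau\mapsto\varrho_n$ vanishes on a progression of step $\pi/\lambda_n$. So for each $N$, the set of $\tau$ such that $\varrho_n<\e^{-k_nd}$ for some good $n\ge N$ is open and dense. Baire's theorem concludes the proof.
\end{proof}

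\begin{proof}[Proof of Theorem \ref{T2}]
\emph{(i) and (ii).} Let $\theta$ be rational. The set $\mathcal N=\{n:n\theta-\gamma\in\Z\}$ is empty if the cable is held and the denominator of $\theta$ is odd. Otherwise it is an arithmetic progression. By \eqref{Theta}, $\varrho_n\to\infty$ outside $\mathcal N$, and $\varrho_n\to|\theta-Z^{-1}|$ in $\mathcal N$.

If the cable is not critical, then $\liminf\varrho_n>0$. Proposition \ref{upper} with $\nu=0$, Proposition \ref{lowall} and Lemma \ref{time} give (i).

If it is critical and $\theta\ne1$, then $\varrho_n\sim|\theta-\theta^3|/(3\lambda_n)$ in $\mathcal N$. Proposition \ref{upper} with $\nu=1$ gives $R(\lambda)=O(\lambda^{11/4})$. Proposition \ref{lowB} gives $R(\mu_n)\ge c\mu_n^{11/4}$ for large good $n\in\mathcal N$. By \eqref{blocks}, consecutive such $n$ have bounded ratio. Lemma \ref{time} gives (ii).

\smallskip
\emph{(iii).} We need small values of $\varrho_n$ at good indices. Let $q\to\infty$ through the denominators of the convergents $j/q$ of $\theta$, so that $|\theta-j/q|<q^{-2}$. Put
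\[
N=\lfloor(\kappa/(2\pi))^{2/3}q^{4/3}\rfloor.
\]
For $|n-N|\le2q$ we have $h_n-h_N=O(qN^{-3/2})=O(1/q)$. Every point of $\R/\Z$ is within $2/q$ of one of the points $n\theta$ with $N\le n<N+q$. So there is $n_0$ in this range with $|\sin\Theta_{n_0}|\le C/q$. Since $\dist(q\theta,\Z)<1/q$, the same bound holds at $n_0\pm q$. Thus
\[
\varrho_n\le CN^{1/2}/q\le Cn^{-1/4}\qquad\text{for }n\in\{n_0-q,\,n_0,\,n_0+q\}.
\]
By the choice of $N$,
\[
\kappa\big(\sqrt{n_0+q}-2\sqrt{n_0}+\sqrt{n_0-q}\big)=-\tfrac14\kappa q^2N^{-3/2}(1+o(1))\longrightarrow-\tfrac\pi2.
\]
If none of the three integers were good, the left side would be within $4\arcsin\frac14<\frac\pi2$ of $\pi\Z$. So for large $q$ one of them is good. Proposition \ref{lowB} gives $R(\mu_n)\ge c\mu_n^{5/4}$ along a sequence, and Lemma \ref{time}(b) proves (iii).

The equivalence at the head of the theorem follows from (i)--(iii) and Theorem \ref{T1}(ii).

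\smallskip
\emph{(iv).} The map $(Z,\tau)\mapsto(\theta,\sigma)$, with $\sigma=\theta-Z^{-1}$, is a diffeomorphism onto the set $\{\theta>\max(0,\sigma)\}$. By Fubini's theorem we may fix $\sigma$ and let $\theta$ vary. Then
\begin{equation}\label{target}
\Theta_n=\pi(n\theta-\gamma_n)+O(n^{-3/2}),\qquad\partial_\theta\Theta_n=\pi n+O(1),
\end{equation}
where $\gamma_n=\gamma-\sigma/(\pi k_n)$ does not depend on $\theta$. By the Borel--Cantelli lemma, for almost every $\theta$ and every $\varepsilon>0$ we have $\varrho_n\ge n^{-1/2-\varepsilon}$ for large $n$. Proposition \ref{upper} and Lemma \ref{time}(a) give $m(t)\le t^{-4/7+o(1)}$.

For the converse we use the usual second moment argument; see \cite{MR} for finer results on such moving targets. Let $\delta=N^{-1}\log^3N$, and let $I_n(\theta)$ be the indicator of $\dist(n\theta-\gamma_n,\Z)\le\delta$. Let $S_N$ be the sum of $I_n$ over the good $n\in[N,2N]$. By \eqref{blocks}, the mean of $S_N$ on $\R/\Z$ is at least $c\delta N$.

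The Fourier coefficients of $I_n$ are supported on the multiples $jn$, where they are at most $\min(2\delta,1/|j|)$ in modulus. If $n,n'\in[N,2N]$ and $g=\gcd(n,n')$, the covariance of $I_n$ and $I_{n'}$ is therefore at most
\[
\sum_{j\ne0}\min\Big(2\delta,\frac g{|j|N}\Big)^2\le\frac{8\delta g}N.
\]
Since $\sum_{n,n'\le2N}\gcd(n,n')\le CN^2\log N$, the variance of $S_N$ is at most $C\delta N\log N$. By Chebyshev's inequality, $\{S_N=0\}$ has measure $O(\log^{-2}N)$. This is summable over the powers of two.

Hence, for almost every $\theta$, every large dyadic block contains a good $n$ with
\begin{equation}\label{ae}
|\sin\Theta_n|\le Cn^{-1}\log^3n.
\end{equation}
For these $n$, Proposition \ref{lowB} gives $R(\mu_n)\ge c\mu_n^{7/4}\log^{-6}\mu_n$. Lemma \ref{time}(b) now gives $m(t)\ge t^{-4/7-o(1)}$.

\smallskip
\emph{(v).} We use the mass transference principle of Beresnevich and Velani \cite{BV} in the following form. Let $0<s<1$. Suppose that almost every point of an open interval $J$ lies in infinitely many members of a sequence of intervals with radii $\rho_j\to0$. Then the points of $J$ lying in infinitely many of the concentric intervals with radii $\rho_j^{1/s}$ form a set of infinite $s$-dimensional Hausdorff measure.

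Fix $\sigma$ and an open interval $J$ with compact closure in $(\max(0,\sigma),\infty)$. Let $d_n(\theta)$ be the distance from $\theta$ to the zeros of $\sin\Theta_n$. By \eqref{target}, there are $O(n)$ such zeros near $J$, and $\varrho_n\asymp n^{3/2}d_n(\theta)$ on $J$. By \eqref{ae}, almost every $\theta\in J$ satisfies $d_n(\theta)<n^{-2}\log^4n$ for infinitely many good $n$. So the set of $\theta\in J$ with
\[
d_n(\theta)\le(n^{-2}\log^4n)^{1/s}\quad\text{for infinitely many good }n
\]
has infinite $s$-dimensional measure. On the other hand, for each $\varepsilon>0$, the set where $d_n(\theta)\le n^{-2/s-\varepsilon}$ for infinitely many $n$ has $s$-dimensional measure zero, because $\sum n\cdot n^{-2-s\varepsilon}<\infty$.

Put $\nu=2/s-3/2$. We conclude that some $\theta\in J$ has the following two properties for every $\varepsilon>0$: $\varrho_n\ge n^{-\nu-\varepsilon}$ for all large $n$, and $\varrho_n\le n^{-\nu+\varepsilon}$ for infinitely many good $n$. By Propositions \ref{upper} and \ref{lowB} and Lemma \ref{time},
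\[
\sup\{r:m(t)=O(t^{-r})\}=\frac1{3/4+2\nu}=\frac{4s}{16-9s}.
\]
As $s$ runs through $(0,1)$, this takes every value in $(0,4/7)$. Since $\sigma$ and $J$ were arbitrary, (v) follows.
\end{proof}

\begin{thebibliography}{AMSVZ14}
\bibitem[AIW21]{AIW} M. Akil, I. Issa and A. Wehbe, Energy decay of some boundary coupled systems involving wave/Euler--Bernoulli beam with one locally singular fractional Kelvin--Voigt damping, arXiv:2102.12732.
\bibitem[AJM09]{AJM} K. Ammari, M. Jellouli and M. Mehrenberger, Feedback stabilization of a coupled string-beam system, \emph{Netw. Heterog. Media} 4 (2009), 19--34.
\bibitem[AMRV10]{AMRV} K. Ammari, D. Mercier, V. R\'egnier and J. Valein, Spectral analysis and stabilization of a chain of serially connected Euler--Bernoulli beams and strings, arXiv:1005.2916.
\bibitem[AMSVZ14]{AMSVZ} M. Alves, J. Mu\~noz Rivera, M. Sep\'ulveda, O. Vera Villagr\'an and M. Zegarra Garay, The asymptotic behavior of the linear transmission problem in viscoelasticity, \emph{Math. Nachr.} 287 (2014), 483--497.
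\bibitem[AS15]{AS} K. Ammari and F. Shel, Stability of a tree-shaped network of strings and beams, arXiv:1512.08396.
\bibitem[BD08]{BD} C. J. K. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, \emph{J. Evol. Equ.} 8 (2008), 765--780.
\bibitem[BT10]{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.
\bibitem[Bur19]{Bu} N. Burq, Decays for Kelvin--Voigt damped wave equations I: the black box perturbative method, arXiv:1904.08318.
\bibitem[BV06]{BV} V. Beresnevich and S. Velani, A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures, \emph{Ann. of Math.} 164 (2006), 971--992.
\bibitem[BZ04]{BZ} N. Burq and M. Zworski, Geometric control in the presence of a black box, \emph{J. Amer. Math. Soc.} 17 (2004), 443--471.
\bibitem[DZ06]{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}, Springer, 2006.
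\bibitem[FW85]{FW} H. Friedrich and D. Wintgen, Interfering resonances and bound states in the continuum, \emph{Phys. Rev. A} 32 (1985), 3231--3242.
\bibitem[Has18]{Ha} F. Hassine, Energy decay estimates of elastic transmission wave/beam systems with a local Kelvin--Voigt damping, arXiv:1812.05924.
\bibitem[LHX18]{LHX} Y.-F. Li, Z.-J. Han and G.-Q. Xu, Explicit decay rate for coupled string-beam system with localized frictional damping, \emph{Appl. Math. Lett.} 78 (2018), 51--58.
\bibitem[LL98]{LL} K. Liu and Z. Liu, Exponential decay of energy of the Euler--Bernoulli beam with locally distributed Kelvin--Voigt damping, \emph{SIAM J. Control Optim.} 36 (1998), 1086--1098.
\bibitem[LR05]{LR} Z. Liu and B. Rao, Characterization of polynomial decay rate for the solution of linear evolution equation, \emph{Z. Angew. Math. Phys.} 56 (2005), 630--644.
\bibitem[MR25]{MR} G. Michaud and F. A. Ram\'irez, Toward Khintchine's theorem with a moving target: extra divergence or finitely centered target, arXiv:2506.04187.
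\bibitem[RP24]{RP} A. Rahman and R. K. Pal, Elastic bound modes in the continuum in architected beams, \emph{Phys. Rev. Applied} 21 (2024), 024002.
\bibitem[Zho26]{Zh} J. Zhou, Weighted resolvent peaks and non-resonant caps for coupled contraction semigroups, arXiv:2612.01137.
\end{thebibliography}
\end{document}
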